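# BALL CONVERGENCE INDEPENDENT OF THE CONDITIONING FOR NEWTON-TYPE METHODS FROM QUADRATURE FORMULAE APPLIED TO COMPLEX POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fourth order Newton-type method built on Simpson's rule. More generally, we allow any rule with positive weights and at least two distinct nodes in $[0,1]$ that is exact for linear functions. For a complex polynomial of degree $d\ge2$ with zeros in the closed unit disc, we prove that the basin of every zero contains a ball of the Riemann sphere of radius $d^{-A}$. The exponent $A$ depends only on the rule and is not computed. The ball need not contain the zero, and its radius is independent of Lipschitz constants, multiplicities and the separation of the zeros. Consequently, one set of $O(d^{2A})$ initial points finds all zeros of all such polynomials.

*Mathematics Subject Classification:* 65H04, 37F10, 30D35.
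*Keywords:* convergence ball, quadrature formulae, basin of attraction, universal set of initial points.

## 1. Introduction

This paper concerns the choice of an initial point for solving

$$F(x)=0, \tag{1.1}$$

where $F$ is a complex polynomial of degree $d\ge2$, scaled so that its zeros lie in the closed unit disc. The methods are given for $n=0,1,2,\dots$ by

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=y_n-F'(x_n)^{-1}F(y_n),\\
x_{n+1}&=x_n-\Big[\sum_i\alpha_iF'\big(x_n+t_i(z_n-x_n)\big)\Big]^{-1}F(x_n).
\end{aligned}\tag{1.2}$$

The finitely many weights and nodes satisfy

$$\alpha_i>0,\qquad \sum\alpha_i=1,\qquad \sum\alpha_it_i=\tfrac12,\qquad t_i\in[0,1]\ \text{ not all equal}. \tag{1.3}$$

Simpson's rule gives the fourth order method of Darvishi and Barati [6].

For that method, Argyros and George [1] gave a convergence ball about a regular solution $x^*$ in a Banach space. Like Rheinboldt's ball for Newton's method [12], it shrinks as the Lipschitz constant of $F'(x^*)^{-1}F'$ grows. No result about balls centered at $x^*$ can avoid this. Consider

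$$F(x)=x(x-\varepsilon)(x-\varepsilon^2)\cdots(x-\varepsilon^{d-1}),\qquad 0<\varepsilon<1. \tag{1.4}$$

A convergence ball centered at $0$ has radius at most $\varepsilon^{d-1}$. To enter it, one must already have separated the zero from its neighbors.

For Newton's method, Hubbard, Schleicher and Sutherland [10] removed this difficulty. They constructed about $1.11\,d\log^2d$ initial points that find all zeros of all polynomials of degree $d$ with the above scaling. A smaller random set is given in [3]. Their argument uses the fact that Newton's map has no finite fixed points other than the zeros, so that immediate basins are simply connected and unbounded.

Methods of higher order generally have additional fixed points. Canela, Evdoridou, Garijo and Jarque [4] sought universal initial points for Traub's method, which consists of the first two substeps of (1.2). They conjectured that its immediate basins have the same two properties. For Halley's method, immediate basins can be bounded [5]. We know of no published universal set of polynomial size for a multipoint method of higher order such as (1.2).

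We prove that the basin of each zero under (1.2) contains a spherical ball of radius $d^{-A}$ (Theorem 5.1). The proof uses no information on the topology of basins. We pull a ball back from the zero through all scales. Its relative size can drop by a constant factor at each obstacle, that is, at each place where $F$ resembles neither a power nor an exponential. There may be about $d$ obstacles on the way. However, obstacles are sources for a flow that follows the backward orbits. A weighted Green formula shows that this gain outweighs the losses.

The plan is as follows. Section 2 introduces the functions and parameters of the analysis. Section 3 treats the method for entire functions, and Section 4 shows how balls are transported. The main theorem is proved in Section 5. Section 6 contains examples.

## 2. Functions and parameters of the convergence analysis

The positive constants $c,C$ depend only on the rule, unless another dependence is indicated. We write $X\asymp Y$ for $cY\le X\le CY$, and $U(v,r)$ for the open disc with center $v$ and radius $r$.

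For a nonconstant entire function $f$, put $\ell=f/f'$. Let $y(x)$ and $z(x)$ be the first two substeps of (1.2), let $Q(x)$ be the sum in brackets, and let $T_f(x)=x-f(x)/Q(x)$.

A point $x\in\mathbb C$ is *regular* if $f'(x)\ne0$. Near such a point, $f$ and $Q$ are holomorphic and have no common zero. Hence, if $f_n\to f$ locally uniformly, then $T_{f_n}\to T_f$ near $x$, uniformly in the chordal metric. Since $T_f=0$ for $f(x)=x$, Schwarz's lemma gives the usual local result:

(L) If $f(0)=0$ and $f$ is close enough to the identity on $U(0,3)$, then $U(0,1)$ is attracted to $0$.

We write $T=T_F$. The basin of the given zero $x^*$ is denoted by $\mathcal A$, so that $T^{-1}(\mathcal A)=\mathcal A$.

### Scalar functions

Define

$$u(\beta)=1+(1-\beta)^{1/\beta},\qquad q(\beta)=\sum\alpha_i\big(1-\beta t_iu(\beta)\big)^{1/\beta-1},\qquad h(\beta)=-\frac1\beta\log\Big(1-\frac\beta{q(\beta)}\Big).$$

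Take $f=(1+\beta x)^{1/\beta}$, read as $e^x$ when $\beta=0$. One step from $0$ gives $z=-u$, $T_f(0)=-1/q$ and $\log f(T_f(0))=-h$.

For $k\ge2$ we have $u(1/k)<1.37$. Bernoulli's inequality then gives $kq(1/k)\ge k-0.685(k-1)>1$. Thus

$$T_{x^k}(x)=\lambda_kx,\qquad \lambda_k=1-\frac1{kq(1/k)}\in(0,1). \tag{2.1}$$

The function $h$ is positive on the compact set $\{0,\frac12,\frac13,\dots\}$ and holomorphic near it.

With $v_i=(1+1/e)t_i$, expansion at $\beta=0$ gives

$$q(0)=\sum\alpha_ie^{-v_i},\qquad q'(0)=\sum\alpha_ie^{-v_i}\Big(v_i+\frac{v_i}{2e+2}-\frac{v_i^2}2\Big).$$

Jensen's inequality gives $q(0)\ge e^{-(1+1/e)/2}>\frac12$. Also $0\le q'(0)\le1.14/e<\frac12$. Therefore

$$\theta:=\frac{h'(0)}{h(0)}=\frac{1/2-q'(0)}{q(0)}\in(0,1). \tag{2.2}$$

### A metric adapted to $F$

Off the zeros of $F$, put

$$\phi_j=\frac{F^{(j)}}{j!\,F},\qquad \sigma=\max_{j\ge1}|\phi_j|^{1/j},\qquad \rho=1/\sigma.$$

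Set $\rho=0$ at the zeros. The identity $\phi_j'=(j+1)\phi_{j+1}-\phi_1\phi_j$ shows that $\rho$ is $3$-Lipschitz. So the metric $\sigma|dx|$ is complete. A $\sigma$-ball $B(a,R)$ has $\sigma$-area at most $C(R)$ and contains at most $C(R)$ points of any $1$-separated set. Off the zeros, $\log\sigma$ is subharmonic. Let $K$ be its Laplacian, regarded as a measure.

The set of *obstacles* is

$$N=\{x:\ |\phi_j(x)|^{1/j}\ge|\phi_1(x)|\ \text{for some }j\ge2\}.$$

This is the set where Smale's invariant $\alpha$ is at least one [13]. It is compact, avoids the zeros, and contains all other critical points of $F$. It lies in $U(0,6)$, because for $|x|\ge6$ we have $|\phi_1|\ge d/(|x|+1)$ and $|\phi_j|\le\binom dj(|x|-1)^{-j}$. Off $N$ the metric is the flat metric $|dw|$, where $w=\log F$.

The *blow-up* of $F$ at $a$ is $F(a+\rho(a)x)/F(a)$. The method and the metric commute with this change of variable.

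Any sequence $f_n$ of blow-ups, of arbitrary polynomials, has a subsequence for which $\rho_n\to\rho_\infty$ locally uniformly. Let $\Omega$ be the component of $\{\rho_\infty>0\}$ containing $0$. Since $|f_n'/f_n|\le1/\rho_n$, we may also assume that $f_n\to f$ on $\Omega$.

If the convergence holds on $\mathbb C$, we call $f$ an *entire limit*. Cauchy's estimates then show that the maxima of $|\phi_j|^{1/j}$ over $j\ge1$ and over $j\ge2$ pass to the limit. In particular, $f$ is nonconstant.

We call the functions $ce^{ax}$ and $c(x-b)^k$ *models*. They satisfy $|\phi_j|\le|\phi_1|^j/j!$. Hence an entire limit of blow-ups at obstacles is not a model.

**Lemma 2.1.** *There is a constant $R_0$ such that $K(B(a,R_0))\ge1/R_0$ for all $F$ and all $a\in N$.*

*Proof.* Otherwise some sequence of blow-ups at obstacles gives a complete flat metric $|dx|/\rho_\infty$ on $\Omega$. Such a surface is a plane or a cylinder. So either $\Omega=\mathbb C$ and $\rho_\infty=1$, or $\Omega=\mathbb C\setminus\{b\}$ and $\rho_\infty=|x-b|/|b|$.

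By the maximum principle, $f$ is an entire limit. By Liouville's theorem, $f'/f$ is constant or equals $k/(x-b)$. Thus $f$ is a model, a contradiction. □

The same reasoning shows that $F$ is a power if $N$ is empty. In that case $\mathcal A=\mathbb C$ by (2.1), so we assume $N\ne\emptyset$.

### The flat region

Let $D(a)$ be the $\sigma$-distance from $a$ to $N$. Fix a maximal $1$-separated set $P\subset N$. Choose $\pi(a)\in P$, measurably, within distance $1$ of an obstacle nearest to $a$.

Let $\Delta(a,b)$ be the hyperbolic distance between $(a,\rho(a))$ and $(b,\rho(b))$ in the upper half-space:

$$2\cosh\Delta(a,b)=\frac{|a-b|^2+\rho(a)^2+\rho(b)^2}{\rho(a)\rho(b)}. \tag{2.3}$$

It is at most four times the $\sigma$-distance.

The inverse $\Psi$ of $w=\log(F/F(a))$ with $\Psi(0)=a$ is a local isometry on $|w|<D(a)$. Two points with the same image differ by a multiple of $2\pi i$, and that difference is then a period of $\Psi$. Let $2\pi ik(a)$ be the least period, with $k(a)=\infty$ if $\Psi$ is injective. Put

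$$\beta=\Psi''/\Psi',\qquad \kappa(a)=D(a)^{-3}e^{-D(a)/(10k(a))}.$$

**Lemma 2.2.** *There is a constant $D_1$ such that the following hold when $D=D(a)\ge D_1$, with $k=k(a)$ and $\kappa=\kappa(a)$.*

(a) *$|\beta-1/k|\le CD^2\kappa$ on $|w|\le D/8$.*

(b) *$\Delta(a,\pi(a))\le C(\log D+D/k)$.*

(c) *If $k\ge2$, then $T(\Psi(w))=\Psi(w-\tau(w))$ on $|w|\le D/10$, where $\tau=h(\beta)+O(D\kappa)$. Let $\xi$ be a primitive of*
$$\eta=(1-\tau'/2)\,\tau^{-1}dw.$$
*In this coordinate, on $|w|\le D/20$, the map $T$ is $\xi\mapsto\xi-1+O(\kappa)$ and has derivative $1+O(\kappa/D)$.*

*Moreover:*

(d) *For $p\in P$ and $L\ge1$, the set $\{a:\pi(a)=p,\ D(a)\le L\}$ has $\sigma$-area at most $CL^2$.*

*Proof.* Koebe's theorem gives $|\beta(w)|\le4/\min(D-|w|,\pi k)$. This proves (a) when $k\ge D/100$.

Otherwise $\beta$ extends periodically to the strip $|\operatorname{Re}w|\le D/3$, where it is bounded by $C/k$. A vertical period is mapped to a Jordan curve, whose tangent turns once. So the mean of $\beta$ is $1/k$, and its Fourier series gives (a).

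Integrate the Koebe bound along a shortest path to $N$, using the Lipschitz bound for $\rho$ on the last unit of length. This shows that $\log\rho$ varies by at most $C(\log D+D/k)$ on the path. Now (2.3) gives (b).

For (c), Cauchy's estimate gives $\beta'=O(D\kappa)$. Hence, on any fixed disc about $w_0$, $\Psi$ agrees up to affine normalization with $(e^{\beta_0(w-w_0)}-1)/\beta_0$, where $\beta_0=\beta(w_0)$, with error $O(D\kappa)$. For this comparison function, all substeps stay at bounded $w$-distance and the step is $h(\beta_0)$. This gives the formula for $\tau$.

It follows that $\tau'=O(D\kappa)$ and $\tau'',\tau'''=O(\kappa)$. Writing $\eta=\varphi\,dw$, we obtain

$$\int_{w-\tau}^w\eta=\tau\varphi-\tfrac12\tau^2\varphi'+O(\kappa)=1+O(\kappa).$$

The bound for the derivative follows from Cauchy's estimate.

For (d), choose a $1$-dense subset of bounded size in $\{D=4\}\cap B(p,6)$. Every point in question with $D(a)>4$ is joined to one of these points by a straight segment of length at most $L$ in the flat region. The endpoints of such segments from one point cover area at most $\pi L^2$. The remaining points lie in $B(p,6)$. □

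The form $\eta$ does not depend on the base point $a$, because $dw=dF/F$ and $\tau=\log(F/F\circ T)$.

### Tame obstacles

Let $\Lambda=(\Lambda_1,\Lambda_2,\dots)$ be a sequence of positive numbers. Call $p\in P$ *$(\Lambda,m)$-tame* if

$$|F|\le\Lambda_R|F(p)|\quad\text{on }U(p,R\rho(p)),\qquad R=1,\dots,m.$$

Blow-ups at such points, with $m\to\infty$, have entire subsequential limits. These limits form a compact family $\mathcal F(\Lambda)$ that contains no model.

Call a positive function $\omega$ an *$s$-weight* if $|\log\omega(a)-\log\omega(b)|\le s\Delta(a,b)$. The next proof adapts a counting idea of Benjamini and Schramm [2].

**Lemma 2.3.** *For each $\varepsilon>0$ there is $\Lambda$ with the following property. For every $m$ there is $s_0>0$ such that, for all $F$ and all $s$-weights with $s\le s_0$,*

$$\sum_{p\text{ not }(\Lambda,m)\text{-tame}}\omega(p)\le\varepsilon\sum_{p\in P}\omega(p).$$

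*Proof.* It suffices to treat one $R$, with $\varepsilon2^{-R}$ in place of $\varepsilon$. Attach each $p\in P$ to the dyadic square that contains it and has side in $(\rho(p)/2,\rho(p)]$. Given $H$ and $n$, call a square a *fork* if two of its children each contain at least $H$ points attached at most $n$ generations below the square.

We claim that for each $H$ there are $n$ and $\Lambda_R$ with this property: every $p$ violating the bound for $R$ has a fork within distance $C(R)\rho(p)$, of side between $c(R)\rho(p)$ and $\rho(p)$.

Suppose not, and blow up at counterexamples with $n,\Lambda_R\to\infty$. We may assume that the sets $P$ converge in $\Omega$. Let $\Sigma\subset\partial\Omega$ be the set of accumulation points of their limit.

Near a point of $\partial\Omega\setminus\Sigma$ we have $\rho_\infty=|f/f'|$ on $\Omega$. By Radó's theorem, $f/f'$ extended by zero is holomorphic there. So that point is isolated in $\mathbb C\setminus\Omega$.

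It follows that $\Sigma\cap\overline U(0,R+1)$ cannot be covered by discs of total radius less than $1/100$. Indeed, since $U(0,1/3)\subset\Omega$, some circle $|x|=t\in(R,R+1)$ and one of its radii would then avoid $\Sigma$. A nearby circle would lie in $\Omega$. The blow-ups would be bounded on $U(0,R)$, contrary to their choice.

Hence, for small $\delta$, this set contains $c/\delta$ points that are $10\delta$-separated. For large $n$, a dyadic square of side in $(\delta/2,\delta]$ near each of them has $H$ points attached within a bounded number of generations. Take $\delta=c/R^2$. Then two of these squares lie in one dyadic square of side at most $1$. Their smallest common ancestor is a fork, which proves the claim.

Now take a square whose generation is a multiple of $n$. Suppose that $J$ points are attached within $2n$ generations below it. Its first $n$ generations contain at most $J/H$ forks, since a finite tree has fewer branching vertices than leaves. Each point of $P$ is counted for at most three such squares. Each fork serves at most $C(R)$ violating points.

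For small $s$, the weights of all points associated with one such square differ by a factor at most $2$. So the violating points have total weight at most $C(R)H^{-1}\sum_P\omega$. Choose $H$ large. □

## 3. The method applied to entire functions

We call $x$ a *regular preimage* of $v\in\widehat{\mathbb C}$ if $T_f^j(x)=v$ for some $j\ge0$ and the points $x,\dots,T_f^{j-1}(x)$ are regular. By Hurwitz's theorem, regular preimages persist under small changes of $f$ and $v$. Near them the iterate has a locally uniform chordal Lipschitz bound. They can therefore be used to pull back balls, with the loss of a bounded factor in the radius.

Besides Nevanlinna theory near $\infty$ (see [8]), we use the following results. In both, $g$ is a transcendental entire function and $M(r,g)=\max_{|x|=r}|g|$.

* **Wiman–Valiron** [9]. There are points $x_r$ with $|x_r|=r\to\infty$ and $|g(x_r)|=M(r,g)$, and numbers $\nu\to\infty$ with $\nu\le\log^2M(r,g)$, such that $g(x_r(1+\xi/\nu))/g(x_r)\to e^\xi$ locally uniformly.
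* **Lewis–Rossi–Weitsman** [11]. There is a path to $\infty$ on which $\log|g|/\log|x|\to\infty$ and $\int|g|^{-1/2}|dx|<\infty$.

**Lemma 3.1.** *Let $f$ be a nonconstant entire function that is not a model. There is a countable compact set $S\subset\widehat{\mathbb C}$, possibly empty, with the following properties.*

(a) *$T_f$ is nonconstant and meromorphic off $S$, with an essential singularity at each isolated point of $S$. Every point off $S$ is regular or fixed.*

(b) *Either $\infty\in S$, or $\infty$ is a repelling or parabolic fixed point.*

(c) *The point $\infty$ has infinitely many regular preimages.*

*Proof.* By (2.1) and rescaling, multiple zeros of $f$ are fixed points of $T_f$.

Let $f$ be a polynomial. Then $T_f$ is rational, and $\infty$ is repelling by (2.1). At a critical point that is not a zero, $z$ and $Q$ have poles, so this point is fixed. Since $T_f$ fixes two distinct zeros, its degree is at least two. The backward orbit of $\infty$ is thus infinite, and we may take $S=\emptyset$.

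Let $f$ be transcendental. We use the following principle.

(N) Suppose that holomorphic functions $H_n(\xi,\zeta)$ converge locally uniformly to an entire function $H(\zeta)\not\equiv0$ with two distinct zeros. If the functions $\zeta_n$ are holomorphic and $H_n(\xi,\zeta_n(\xi))$ has no zeros, then $\{\zeta_n\}$ is normal.

Otherwise Zalcman's lemma [14] gives a nonconstant entire limit of rescalings of $\zeta_n$. By Hurwitz's theorem it omits both zeros, contrary to Picard's theorem.

*Poles of $\ell$.* Let $f(b)\ne0$, and let $f'$ vanish at $b$ to order $j\ge1$. Then $z(x)$ has an essential singularity at $b$. So every value of the nonconstant function $v\mapsto\sum\alpha_if'(b+t_i(v-b))$ is a cluster value of $Q$ at $b$. Thus $b$ is an essential singularity of $T_f$. Put all such points in $S$.

If such points exist, we claim that zeros of $Q$ accumulate at one of them. Suppose not. Write $z=x+(x-b)\zeta(x)$. Then $Q=(x-b)^jH(x,\zeta(x))$, where $H$ is entire and $H(b,\zeta)$ is a nonzero multiple of $\sum\alpha_i(1+t_i\zeta)^j$.

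For $j\ge2$ this polynomial has two distinct zeros, since $\sum\alpha_it_i^2>(\sum\alpha_it_i)^2$. Apply (N) on shrinking annuli about $b$ whose central circles contain points where $\zeta$ is bounded. Then $\zeta$ is bounded on these circles, and its singularity is removable. This is false, so $j=1$ for every $b$.

The equation $H=0$ now has a holomorphic solution $\zeta_0(x)$ with $\zeta_0(b)=-2$. The condition $\zeta\ne\zeta_0$ means that

$$f(y(x))\ne-f(x)-f'(x)(x-b)\zeta_0(x)=-f(b)+\tfrac32f''(b)(x-b)^2+\cdots.$$

Since $y$ has a simple pole at $b$, the right side equals $\psi_b(y)$, where $\psi_b$ is nonconstant and holomorphic at $\infty$, with $\psi_b(\infty)=-f(b)$. Thus $f-\psi_b$ has no zeros near $\infty$. Picard's theorem, applied to $(f-\psi_b)/(\psi_{b'}-\psi_b)$, shows that all the values $f(b)$ coincide.

Put $\psi=\psi_b$, $g=f-\psi$ and $v=g'/g$. By the lemma on the logarithmic derivative, $v$ is a small function relative to $g$. The function $-g'/\psi'=-vg/\psi'$ has no poles near $\infty$, and its zeros have a small counting function. By the second main theorem, its $1$-points do not have a small reduced counting function.

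These $1$-points are the zeros of $f'$. At each of them $f$ equals $0$ or $f(b)$, so $v$ equals $\psi'/\psi$ or $\psi'/(\psi-f(b))$. Neither equality holds identically, because $g$ has an essential singularity. Hence their reduced counting function is small. This contradiction proves the claim, and so (c) holds whenever $\ell$ has a pole.

*The point $\infty$.* Suppose first that $\ell$ is rational. It is finite at $\infty$ and nonconstant, so it has a pole. Moreover, $f(x+\ell(x)\xi)/f(x)\to e^\xi$ as $x\to\infty$. Hence $T_f(x)=x+O(1)$, and $\infty$ is parabolic.

If $\ell$ is transcendental, put $\infty$ in $S$. It remains to show that zeros of $Q$ at regular points accumulate at $\infty$ when $\ell$ has finitely many poles. Suppose not. The two quoted theorems apply to $\ell$ multiplied by a polynomial. The second shows that $f$ is bounded on a path to $\infty$.

With $x_r$ and $\nu$ from the first, put $R=|\ell(x_r)|$, $B=f(x_r)$ and $\delta=x_r/\nu$. Write $x=x_r+\delta\xi$ and $z=x+\delta\zeta_r(\xi)$. Then $R$ grows faster than every power of $r$. Locally uniformly in $\xi$,

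$$f(x)=B\big(1+O(|\delta|/R)\big),\qquad f'(x)=\frac B{\ell(x_r)}\big(e^{-\xi}+o(1)\big).$$

The function $\sum\alpha_ie^{-t_i\zeta}$ has infinitely many zeros, so $\{\zeta_r\}$ is normal by (N). As $\xi$ ranges over $|\xi|\le10$, the point $y$ covers the annulus $R/4\le|y|\le4R$. Also

$$f(y)+B=B-f(x)-f'(x)\delta\zeta_r.$$

If a subsequence of $\zeta_r$ is locally bounded, then $|f+B|=o(|B|)$ on $|y|=R$. This contradicts the maximum principle at $x_r$.

Hence $\zeta_r\to\infty$, and $|f+B|\ge|B\delta|/R$ on the annulus. Put $m(t)=\log M(t,f)$. Harnack's inequality and the path on which $f$ is bounded give

$$m(R)=O\big(\big|\log|B|\big|+\log R\big). \tag{3.1}$$

The three circles theorem about $x_r$, with radii $|\delta|$, $2r$ and $4r$, gives $\big|\log|B|\big|=O(m(5r)\log\nu)$. Beurling's harmonic measure estimate [7], applied to the same path, gives $m(5r)=O(1+(r/R)^{1/2}m(R))$. Finally, $\log\nu=O(\log\log R)$ and $\log R=o(m(R))$. So the right side of (3.1) is $o(m(R))$, a contradiction. □

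**Lemma 3.2.** *Let $f$ be as in Lemma 3.1, and let $E\subset\mathbb C$ be a compact set with at least three points. If a domain $W\subset\widehat{\mathbb C}$ contains no regular preimage of $E$, then all iterates of $T_f$ are meromorphic on $W$ and omit $E$. Moreover, regular preimages of $E$ accumulate at $\infty$ and at every regular preimage of $\infty$.*

*Proof.* Irregular points off $S$ are fixed. So an orbit that reaches $E$ first does so through regular points. If the open set $T_f^j(W)$ met $S$, it would contain an isolated point of $S$. Picard's theorem would then give a regular preimage of $E$ in $W$. The first assertion follows by induction.

By Montel's theorem and Lemma 3.1(b), such a domain cannot contain $\infty$. The last assertion follows because the iterates are open maps. □

## 4. Transport of balls

Fix a number $M$, to be chosen in Lemma 4.2. Say that $b$ *carries an $\varepsilon$-triple*, where $0<\varepsilon\le1$, if $\mathcal A$ contains three discs of radius $\varepsilon\rho(b)$ whose centers lie in $U(b,M\rho(b))$ at mutual distances at least $\rho(b)/M$. Let $g(b)$ be the supremum of such $\varepsilon$, or $0$ if there is none. Define

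$$G(a)=\sup_b g(b)e^{-\Delta(a,b)}.$$

Then $G^s$ is an $s$-weight. By (2.3), in the blow-up coordinate at $a$, each disc of an $\varepsilon$-triple at $b$ contains a chordal ball with the same center and radius

$$c(M)\,\varepsilon\, e^{-\Delta(a,b)}. \tag{4.1}$$

**Lemma 4.1.** *There is $M_0$ such that, for $M\ge M_0$, some $p\in P$ has $G(p)\ge c$.*

*Proof.* Let $W$ be the largest component of a set $\{|F|<r\}$ that contains $x^*$ and on which $D\ge D_1$. Its boundary contains a point with $D=D_1$. Since $W$ misses $N$, it is mapped conformally onto a disc by $F^{1/k}$, where $k$ is the multiplicity of $x^*$.

If $k\ge2$, Lemma 2.2(c) shows that $T$ maps $W$ into itself and reduces $|F|$ by a fixed factor. So $W\subset\mathcal A$.

If $k=1$, Koebe's theorem and (L) give $U(x^*,cr/|F'(x^*)|)\subset\mathcal A$.

In both cases $\mathcal A$ contains a $\sigma$-ball of radius $c$ at bounded distance from $N$. □

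**Lemma 4.2.** *For every $\Lambda$ and all sufficiently large $M$, there are $m$ and $c(\Lambda,M)>0$ such that $g(p)\ge c(\Lambda,M)G(p)$ at every $(\Lambda,m)$-tame point.*

*Proof.* By Lemma 3.1(c) and compactness, for large $M$ every $f\in\mathcal F(\Lambda)$ has three regular preimages of $\infty$ in $U(0,M)$ at mutual distances greater than $1/M$.

Suppose that the assertion fails along a sequence with $m\to\infty$. Blow up at the points $p_n$, so that $f_n\to f\in\mathcal F(\Lambda)$. Choose $b_n$ carrying an $\varepsilon_n$-triple with $\varepsilon_ne^{-\Delta(p_n,b_n)}\ge G(p_n)/2$. We may assume that $b_n\to b\in\widehat{\mathbb C}$. In the rest of this proof, constants may depend on the sequence.

If $b=\infty$, one of the three centers tends to $\infty$. Pull back the ball (4.1) to the three chosen preimages. This gives $g(p_n)\ge cG(p_n)$, a contradiction.

If $b$ is finite and $f(b)\ne0$, the three centers have distinct limits along a subsequence. Lemma 3.2 gives the same contradiction.

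Suppose that $f(b)=0$. It suffices to find three discs of radius $c\varepsilon_n$ in the basin whose centers have distinct finite limits. Near $b$, $f_n$ is a polynomial of fixed degree, with zeros tending to $b$, times a convergent nonvanishing factor.

Start at the scale $r_n=\rho_n(b_n)\to0$. After passing to a subsequence, $j\ge1$ of these zeros are within $O(r_n)$ of $b_n$, and the others are much farther away. Let $r_n'$ be the distance from $b_n$ to the others, or a small constant if there are none. For a large constant $H$ and $Hr_n\le t\le r_n'/H$, a constant multiple of $f_n(b_n+t\zeta)$ equals

$$\zeta^j+O(r_n/t+t/r_n'),\qquad|\zeta|\le4.$$

If $j=1$, then (L) shows that a disc of radius $cr_n'$ about $b_n$ lies in the basin of a simple zero. This disc contains the triple, so that zero is $x^*$.

If $j\ge2$, the limit at scale $r_n$ is a polynomial of degree $j$. Use Lemma 3.2, or (2.1) if the limit is a power. We obtain a disc of radius $c\varepsilon_nr_n$ in the basin, centered at a distance between $2Hr_n$ and $Cr_n$ from $b_n$. In the annulus above,

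$$T_{f_n}(x)-b_n=\lambda_j(x-b_n)\Big(1+O\Big(\frac{r_n}{|x-b_n|}+\frac{|x-b_n|}{r_n'}\Big)\Big).$$

Pull the disc back through the annulus. The errors form two geometric series, so its relative radius changes by a bounded factor. The last three pullbacks form a triple at scale $r_n'$.

In either case we have reached the scale $r_n'$ with bounded loss. Repeat the argument. The number $j$ increases each time, so after finitely many steps the scale is a constant. □

On $\{D>D_1,\ k\ge2\}$, let $\Phi_t$ be the flow $\xi\mapsto\xi+t$ defined by $\eta$, and put $\Phi=\Phi_1$. It has bounded $\sigma$-speed, preserves the area element $|\eta|^2$, and increases $\log|F|$ at a rate at least $c$. By Lemma 2.2(c), $\Phi$ approximates a branch of $T^{-1}$.

**Lemma 4.3.** *Let $D_0$ be large, and fix $\Lambda$ and a large $M$ as in Lemma 4.2. There is $L\ge6D_0$ such that for every $\Lambda'$ there are $m$ and $c_*>0$ with the following property. Let the points $a_j=\Phi^j(a_0)$, $0\le j\le n$, lie in $\{D>D_0,\ k\ge2\}$, with $D(a_0)\le3D_0$. Suppose that*

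(i) *$\sum_j\kappa(a_j)\le1$;*

(ii) *at most $D_0L^2$ indices satisfy $D(a_j)\le L$;*

(iii) *$\pi(a_0)$ is $(\Lambda,m)$-tame, and $\pi(a_j)$ is $(\Lambda',m)$-tame whenever $D(a_j)\le L$.*

*Then $G(a_n)\ge c_*G(a_0)$.*

*Proof.* Let $Y_j$ be the inverse of the primitive of $\eta$ that vanishes at $a_j$. It is locally univalent on $|\xi|\le cD(a_j)$, and $|Y_j'|\asymp\rho\circ Y_j$. By (i) and Lemma 2.2(c), there are maps $\Theta_{ij}$ on $|\xi|\le c\min_{i\le l\le j}D(a_l)$ with

$$T^{j-i}\circ Y_j\circ\Theta_{ij}=Y_i,\qquad|\Theta_{ij}(\xi)-\xi|\le C,\qquad|\Theta_{ij}'-1|\le C/D_0.$$

Let $x_j$ and $v_j$ be the value and the derivative of $Y_j\circ\Theta_{0j}$ at $0$. Then $(x_j)$ is a backward orbit of $T$, and $|v_j|\asymp\rho(x_j)$.

Let $\mu_E$ be the hyperbolic density of $\widehat{\mathbb C}\setminus E$, of curvature $-1$, with $\mu_E=\infty$ on $E$. Say that $H_j(\mu,\varepsilon)$ holds if some finite set $E$ satisfies

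$$\mu_E(x_j)|v_j|\ge\mu,\qquad U(e,\varepsilon\rho(x_j))\subset\mathcal A\quad(e\in E).$$

Call $E$ *controlled* if it lies in $U(x_j,C(L)\rho(x_j))$ and has three points at mutual distances at least $\rho(x_j)/C(L)$. For large $L$, Lemma 4.2 gives $H_0(\mu_0,c(D_0,\Lambda,M)G(a_0))$ with a controlled set. Here $\mu_0>0$ depends only on $D_0$ and $M$. Below, $\mu\in[\mu_0/2,\mu_0]$.

*Step 1: far from the obstacles.* Suppose that $D(a_l)\ge L/3$ for $i\le l\le j$. We show that there is a constant $\nu>1$, depending only on the rule, such that $H_i(\mu,\varepsilon)$ implies

$$H_j\big(\mu-C(\mu_0)L^{-\nu},\,c(L)\varepsilon\big)\quad\text{and}\quad G(a_j)\ge c(L)\varepsilon, \tag{4.2}$$

with a controlled set.

By Schwarz's lemma, $E$ contains a point $Y_i(\xi_0)$ with $|\xi_0|\le C(\mu_0)$. Write $\xi-\xi_0=\xi_1+i\xi_2$. Let $\Sigma$ be the square $|\xi_1|,|\xi_2|<r$, where $r=cL$ with $c$ small.

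In the chart $Y_i$, the forward and backward iterates of $\xi_0$ form a row $\xi_0+l+O(L^{-2})$, $l\in\mathbb Z$, across $\Sigma$. Let $\widetilde E$ consist of this row and of $Y_i^{-1}(E)\cap\Sigma$. Put $Y=Y_j\circ\Theta_{ij}$ and $E'=Y(\widetilde E)$.

The set $E'$ is controlled, and its points are centers of discs of radius $c(L)\varepsilon\rho(x_j)$ in $\mathcal A$. Three consecutive points of the row give the bound for $G(a_j)$.

Put $\mu'=(\mu_{E'}\circ Y)|Y'|$. For $\xi\in\Sigma$, let $\delta=\min(1+|\xi_2|,k(a_j))$. The image of the row has three points within $\sigma$-distance $C\delta$ of $Y(\xi)$, at mutual $\sigma$-distances at least $c\delta$. By Lemma 2.2(a), $\rho$ varies by a bounded factor at this range. Hence

$$\mu'(\xi)^2\ge c_1(1+|\xi_2|)^{-2}, \tag{4.3}$$

where $c_1\in(0,2]$ depends only on the rule.

Let $\widetilde\mu$ be the hyperbolic density of $\Sigma\setminus\widetilde E$. Schwarz's lemma gives $\widetilde\mu\ge(\mu_E\circ Y_i)|Y_i'|$. It therefore suffices to bound $u=\log(\widetilde\mu/\mu')$ by $C(\mu_0)r^{-\nu}$ within distance $C(\mu_0)$ of $\xi_0$.

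By (4.3), the concentric half square is at $\mu'$-distance at least $c$ from $\partial\Sigma$. So a universal covering of $\widehat{\mathbb C}\setminus E'$, centered at the image of a point of the half square, lifts through $Y$ on a disc of fixed radius. Schwarz's lemma gives $u\le C$ on the half square.

At every puncture, $\limsup u\le0$. Where $u>0$, we have

$$\nabla^2u=\mu'^2(e^{2u}-1)\ge2c_1(1+|\xi_2|)^{-2}u.$$

Define $\nu\in(1,2]$ by $\nu(\nu-1)=c_1$, and put

$$v=C_1r^{-\nu}\big[(\nu-1)(1+|\xi_2|)^\nu+\nu(1+|\xi_2|)^{1-\nu}\big]+\xi_1^2/r^2.$$

This function is of class $C^2$. For large $C_1$ it satisfies $\nabla^2v\le2c_1(1+|\xi_2|)^{-2}v$ on the half square, and $v\ge c$ on its boundary. The maximum principle gives $u\le Cv$. This proves (4.2).

*Step 2: near the obstacles.* Suppose that $D(a_i)\le L$ and $j-i\le D_0L^2+1$. We show that, for large $m$, the property $H_i(\mu,\varepsilon)$ with a controlled set implies

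$$H_j\big(\mu-L^{-2},\,c(D_0,L,\Lambda')\varepsilon\big). \tag{4.4}$$

Otherwise, blow up at $\pi(a_i)$ along a sequence of counterexamples with $m\to\infty$. Pass to a subsequence on which $j-i$ is constant and the functions, points, vectors and numbers $\mu$ converge. We may also assume that the sets $E$ converge to a compact set $E_\infty$ with at least three points. In the limit, $f\in\mathcal F(\Lambda')$ and $\mu_{E_\infty}(x_i)|v_i|\ge\mu$.

Exhaust a dense subset of the regular preimages of $E_\infty$ by finite sets $E'$. Suppose that $\mu_{E'}(x_j)|v_j|\le\mu-L^{-2}/2$ for all of them. Their covering maps, centered at $x_j$, then have a nonconstant limit $\varphi$ whose image contains no regular preimage of $E_\infty$. By Lemma 3.2, $T_f^{j-i}\circ\varphi$ omits $E_\infty$. This contradicts Schwarz's lemma.

So one finite set $E'$ has $\mu_{E'}(x_j)|v_j|>\mu-L^{-2}/2$. Its points persist along the sequence, and the discs pull back to them with bounded loss. This proves (4.4).

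*Step 3.* Starting at $0$, use Step 2 until $D$ first exceeds $L$. Then use Step 1 until $D\le L/2$, and continue alternately.

Each completed use of Step 2 consumes at least $cL$ indices with $D\le L$. By (ii), there are at most $CD_0L$ rounds. The total loss in $\mu$ is at most $C(\mu_0)D_0L^{1-\nu}$. Choose $L$ so large that this is less than $\mu_0/2$. This choice does not depend on $\Lambda'$.

The number of rounds is now bounded, and so is the total loss in $\varepsilon$. If $n$ falls in a use of Step 1, apply (4.2). Otherwise $a_n$ is at bounded $\sigma$-distance from $a_0$ or from the end of such a step, and the Lipschitz property of $\log G$ completes the proof. □

## 5. Ball convergence of method (1.2)

We can now state the main result.

**Theorem 5.1.** *Suppose that the quadrature rule satisfies (1.3). There is a constant $A$, depending only on the rule, with the following property. Let $F$ be a complex polynomial of degree $d\ge2$ with all zeros in $\overline U(0,1)$, and let $x^*$ be any of its zeros. Then there is an open ball of the Riemann sphere, of chordal radius $d^{-A}$, from every point of which method (1.2) is well defined and converges to $x^*$. The method is understood to stop if it reaches $x^*$.*

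*Proof.* We choose the parameters in the following order.

1. $D_0$ is a large constant.
2. $\Lambda$ comes from Lemma 2.3 with $\varepsilon=D_0^{-3}$.
3. $M$ and $L$ come from Lemmas 4.1–4.3.
4. $\Lambda'$ comes from Lemma 2.3 with $\varepsilon=(D_0L^2)^{-1}$.
5. $m$ comes from Lemma 4.3.
6. $s>0$ is small in terms of all of these.

Constants $C_*$ may depend on the first five choices. The constants $c,C$ do not. Put

$$\omega=G^s,\qquad Z=\sum_{p\in P}\omega(p),\qquad V=\log|F|+\theta\log\sigma.$$

Lemma 4.1 gives $Z\ge c$.

*Green's formula.* Let $\chi$ equal $0$ for $D\le D_0$ and $1$ for $D\ge2D_0$, and let it be linear in $D$ in between. Then $1-\chi$ has compact support away from the zeros. On that support the Laplacian of $V$ is $\theta K$, which is carried by $N$. Also $|\nabla V|\le4\sigma$ and $|\nabla\omega|\le4s\sigma\omega$. Since $\theta>0$, Lemmas 2.1 and 2.2(d) give

$$cZ\le\theta\int(1-\chi)\omega\,dK\le\int\omega\,\nabla\chi\cdot\nabla V+C_*sZ. \tag{5.1}$$

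Consider the components of $\{D>D_0/2\}$. If one point of a component has period $k\le D_0/100$, then all its points have that period, by analytic continuation.

If $k=1$, a closed level curve of $|F|$ through the component encloses exactly one zero, which is simple, and no critical point. By Green's formula it encloses no mass of $K$. By Lemma 2.1 it encloses no obstacle. So the component is a punctured neighborhood of the zero, and on it

$$\int\nabla\chi\cdot\nabla V=-2\pi(1-\theta)<0.$$

The support of $\nabla\chi$ in this component has $\sigma$-diameter at most $CD_0$. Thus $\omega$ is constant there up to a factor $1+O(sD_0)$. All such components together contribute at most $C_*sZ$ to (5.1).

Let $W$ be the union of the other components. There $V$ is the real part of a primitive of $(1-\theta\beta)dw$. Put $\gamma(\beta)=(1-\theta\beta)h(\beta)$. By (2.2), $\gamma'(0)=0$. Hence Lemma 2.2 gives

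$$(1-\theta\beta)\,dw=\big(\gamma(1/k)+O(D^{-2})\big)\eta=\big(\gamma_*+O(D_0^{-2})\big)\eta.$$

Here $\gamma_*=\gamma(1/k)$ if $k\le D_0/100$, and $\gamma_*=\gamma(0)$ otherwise.

The function $\gamma_*$ is locally constant. So the measure $d\mathsf m=\gamma_*|\eta|^2$ is invariant under the flow, and it is comparable to $\sigma$-area. Writing $\dot\chi$ for the derivative along the flow, we obtain

$$\begin{aligned}
\int_W\omega\,\nabla\chi\cdot\nabla V&\le\int_W\omega\dot\chi\,d\mathsf m+CD_0^{-1}Z\\
&\le\int_W\omega\,(\chi-\chi\circ\Phi^{-1})\,d\mathsf m+(CD_0^{-1}+C_*s)Z.
\end{aligned}\tag{5.2}$$

The first line uses $|\nabla\chi|\le\sigma/D_0$ and Lemma 2.2(d). The second uses $\chi-\chi\circ\Phi^{-1}=\int_0^1\dot\chi\circ\Phi_{-t}\,dt$ and the invariance of $\mathsf m$.

*Following the flow.* On $W$, the function $\chi$ is the average of the indicator functions of the sets $X=W\cap\{D>t\}$, for $D_0<t<2D_0$. It therefore suffices to estimate, for each such set,

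$$I=\int_{X\setminus\Phi X}\omega\,d\mathsf m-\int_{\Phi X\setminus X}\omega\,d\mathsf m.$$

For $a\in X\setminus\Phi X$, put $a_j=\Phi^j(a)$. Let $n(a)\le\infty$ be the first index with $a_j\notin X$. We have $D(a)\le3D_0$. The map $(a,j)\mapsto a_j$, for $j<n(a)$, is injective and preserves measure. The same holds for the exit map $a\mapsto a_{n(a)}\in\Phi X\setminus X$.

Define on $X$

$$J=\kappa+\frac{\mathbf 1_{\{D\le L\}}}{D_0L^2}+\mathbf 1_{\{D\le3D_0,\ \pi\text{ not }(\Lambda,m)\text{-tame}\}}+\mathbf 1_{\{D\le L,\ \pi\text{ not }(\Lambda',m)\text{-tame}\}}.$$

For small $s$, Lemma 2.2(b) gives $\omega\kappa\le CD^{-5/2}\,\omega\circ\pi$. Sum over dyadic ranges of $D$, using Lemma 2.2(d), and apply Lemma 2.3 to the last two terms. This gives

$$\int_XJ\omega\,d\mathsf m\le CD_0^{-1/2}Z. \tag{5.3}$$

As long as $j\le n(a)$ and $\sum_{i<j}J(a_i)<1$, Lemma 4.3 and one further step of the flow give

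$$\omega(a_j)\ge(1-C_*s)\,\omega(a)\ge\omega(a)/2. \tag{5.4}$$

We divide the starting points into three classes.

First, suppose that $\sum_{i\le j}J(a_i)\ge1$ for some $j<n(a)$. For the least such $j$, we have $\omega(a)\le2\sum_{i\le j}J(a_i)\omega(a_i)$. By (5.3), these points contribute at most $CD_0^{-1/2}Z$ to $I$.

Second, suppose that this does not happen and $n(a)<\infty$. Match $a$ with its exit point. By (5.4), these pairs contribute at most $C_*sZ$.

Third, the remaining orbits tend to $\infty$, and (5.4) holds along them. Since $N\subset U(0,6)$, they start in a disc $U(0,R_1)$ with $6\le R_1\le C_*$. They then visit the annulus $R_1\le|x|\le CR_1$. On this annulus $\rho\asymp|x|/d$, and its $\sigma$-area is at most $Cd^2$.

Let $r^*$ be the largest radius of a chordal ball contained in $\mathcal A$. Apply (4.1) with $(a,\rho(a))$ replaced by $(0,1)$. It gives $G\le C_*dr^*$ on the annulus. So the third class contributes at most $C_*d^2(dr^*)^s$.

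Combining these estimates with (5.1) and (5.2), we obtain

$$cZ\le\big(CD_0^{-1/2}+C_*s\big)Z+C_*d^2(dr^*)^s.$$

By the choice of $D_0$ and $s$, the first term on the right is at most half of the left side. Since $Z$ is finite and bounded below, it follows that $(r^*)^s\ge1/(C_*d^3)$. Hence $r^*\ge d^{-A}$ for a constant $A$.

Finally, $\infty$ and all critical points of $F$ are fixed by $T$. So an orbit in $\mathcal A$ meets no zero denominator of (1.2) before reaching $x^*$. □

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, there is a set of $O(d^{2A})$ initial points, independent of $F$, that meets the basin of every zero of $F$.*

*Proof.* Take a maximal $d^{-A}$-separated subset of the Riemann sphere. □

**Remark 5.3.** (1) A negative power of $d$ is unavoidable. If $F$ has $d$ distinct zeros, comparison of areas shows that some basin contains no ball of chordal radius greater than $2/\sqrt d$.

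(2) Any set that meets every ball of radius $d^{-A}$ can be used in Corollary 5.2. No special arrangement of the points is needed.

(3) The proof uses compactness and gives no numerical value for $A$. It gives no bound on the number of iterations.

(4) The theorem concerns polynomials in one complex variable. No corresponding assertion is made for operators on Banach spaces.

## 6. Numerical examples

**Example 6.1.** Table 1 lists the limiting step $h(0)=1/q(0)$ and the parameter $\theta$ of (2.2) for three rules satisfying (1.3).

| rule | $q(0)$ | $h(0)$ | $\theta$ |
|---|---|---|---|
| trapezoidal | 0.627 | 1.594 | 0.672 |
| Simpson | 0.546 | 1.833 | 0.534 |
| two-point Gauss | 0.544 | 1.837 | 0.521 |

Table 1. Parameters of method (1.2).

The inequality $\theta>0$ makes the obstacles sources in (5.1). The inequality $\theta<1$ does the same for simple zeros.

**Example 6.2.** For the polynomial (1.4), every convergence ball centered at $0$ has radius at most $\varepsilon^{d-1}$. Theorem 5.1 gives a ball of chordal radius $d^{-A}$ from which the method converges to $0$, for every $\varepsilon$. The same initial points find all $d$ zeros as $\varepsilon\to0$.

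**Example 6.3.** Up to normalization, $f(x)=1+e^x$ is an entire limit of blow-ups of $x^d+1$. Here $y$ and $z$ are entire. Simpson's rule gives

$$Q=\tfrac16e^x(1+4v+v^2),\qquad v=e^{(z-x)/2}.$$

So $T_f$ has poles where $v=-2\pm\sqrt3$, in agreement with Lemma 3.1(c).

For the midpoint rule, $Q=e^xv$ has no zeros. Traub's method, and the ninth order method of [1] obtained by applying it twice, also have entire iteration functions for this $f$. Thus Lemma 3.1(c) fails for these three methods, and the present proof does not cover them.

## References

[1] I.K. Argyros and S. George, *Ball convergence for a ninth order Newton-type method from quadrature and Adomian formulae in a Banach space*, Nonlinear Funct. Anal. Appl., **20** (2015), 595–608.

[2] I. Benjamini and O. Schramm, *Recurrence of distributional limits of finite planar graphs*, Electron. J. Probab., **6** (2001), no. 23.

[3] B. Bollobás, M. Lackmann and D. Schleicher, *A small probabilistic universal set of starting points for finding roots of complex polynomials by Newton's method*, Math. Comp., **82** (2013), 443–457.

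[4] J. Canela, V. Evdoridou, A. Garijo and X. Jarque, *On the basins of attraction of a one-dimensional family of root finding algorithms: from Newton to Traub*, Math. Z., **303** (2023), no. 55; arXiv:2501.04450.

[5] J. Canela, A. Garijo and X. Jarque, *Boundedness and simple connectivity of the basins of attraction for some numerical methods*, arXiv:2507.22704.

[6] M.T. Darvishi and A. Barati, *A fourth-order method from quadrature formulae to solve systems of nonlinear equations*, Appl. Math. Comput., **188** (2007), 257–261.

[7] J.B. Garnett and D.E. Marshall, *Harmonic Measure*, Cambridge University Press, 2005.

[8] W.K. Hayman, *Meromorphic Functions*, Clarendon Press, Oxford, 1964.

[9] W.K. Hayman, *The local growth of power series: a survey of the Wiman–Valiron method*, Canad. Math. Bull., **17** (1974), 317–358.

[10] J. Hubbard, D. Schleicher and S. Sutherland, *How to find all roots of complex polynomials by Newton's method*, Invent. Math., **146** (2001), 1–33.

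[11] J. Lewis, J. Rossi and A. Weitsman, *On the growth of subharmonic functions along paths*, Ark. Mat., **22** (1984), 109–119.

[12] W.C. Rheinboldt, *An adaptive continuation process for solving systems of nonlinear equations*, Banach Center Publ., **3** (1978), 129–142.

[13] S. Smale, *Newton's method estimates from data at one point*, in: The Merging of Disciplines, Springer, New York, 1986, 185–196.

[14] L. Zalcman, *A heuristic principle in complex function theory*, Amer. Math. Monthly, **82** (1975), 813–817.
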